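\documentclass[aps,prr,onecolumn,amsmath,amssymb,amsfonts]{revtex4-2}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\begin{document}
\title{Quantum annealing of a binary perceptron: learning to fixed accuracy in size-independent time at high and low pattern ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyse the Schr\"odinger dynamics of quantum annealing for a binary perceptron with $N$ weights, $\alpha N$ uniformly random inputs and the error-counting cost.
Earlier evidence that quantum fluctuations train this model came from replica calculations and simulations.
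We prove that the linear schedule reaches any fixed accuracy in a time $\tau$ independent of $N$, provided that the fixed ratio $\alpha$ is large enough or small enough for that accuracy.
For teacher labels and large $\alpha$, the generalisation error follows an explicit curve and ends at $O(\alpha^{-c}+\tau^{-c})$ for an absolute constant $c>0$.
For arbitrary labels and small $\alpha$, the training error becomes small, and at each fixed positive field the margins approach the ground-state distribution of an oscillator with a potential step.
In the limit of small $\alpha$, slow annealing and a weak final field, the annealed student has twice the teacher overlap of a uniformly random zero-error solution.
In the same limit, flipping a small fraction $d$ of its weights produces a training error of order $d^{3/2}$ instead of $d^{1/2}$.
The proofs use no spectral gap and no static approximation.
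Intermediate ratios and exactly zero error are not covered.
\end{abstract}
\maketitle

\section{\label{sec:1}Introduction}
Neural networks are trained by minimising non-convex cost functions, and different minimisers can generalise differently.
The binary perceptron is the simplest model in which both facts can be studied.
Its equilibrium properties were obtained with the replica method \cite{Krauth,Gyorgyi,Seung}, and the Bayes-optimal teacher-student formulas are now theorems \cite{Barbier}.
Typical solutions of the storage problem are isolated \cite{Huang}; see Refs.~\cite{Perkins,Gong} for rigorous results on this freezing.
Simulated annealing (SA) is predicted to be trapped at high energy \cite{Horner}, although rare flat regions with better generalisation are predicted to exist \cite{Baldassi2015}.

Quantum annealing (QA) \cite{Kadowaki} has been proposed as a way to reach these regions.
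For random labels, Baldassi and Zecchina \cite{BZ} found that a transverse field steers the equilibrium state to flat minima, and they conjectured that real-time QA behaves like its efficient Monte Carlo simulation.
For teacher labels, Arai, Ohzeki and Tanaka \cite{AOT} found that a weak transverse field gives better generalisation than classical low-temperature learning.
Both calculations assume replica symmetry and the static approximation, and both describe equilibrium.
The real-time dynamics has been simulated at small sizes \cite{BZ,Torta,Lami}.
To our knowledge, no proof was available that it learns in polynomial time.

The obstacle is the roughness of the cost.
At a typical configuration, one spin flip changes the classification of about $\sqrt N$ patterns.
The energy changes by about $N^{1/4}$, while the part due to the teacher is of order one.
Quantitative adiabatic theorems require a gap \cite{Jansen}, and their many-body versions also require locality \cite{Bachmann}.
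The constant-time guarantees of Ref.~\cite{Braida} concern graphs of bounded degree.
Energy monotonicity shows only that annealing is no worse than guessing \cite{Callison}.
The semiclassical analysis of Ref.~\cite{Bapst} concerns permutation-symmetric costs.

In this study, we prove that real-time QA trains the perceptron to any fixed accuracy in a time independent of $N$, when the pattern ratio is sufficiently high (teacher labels) or sufficiently low (any labels).
At low ratio we also prove that the student is flatter and generalises better than a classical zero-temperature Gibbs student.
These results establish, in the stated limits, the efficiency conjectured in Ref.~\cite{BZ} and the improvement predicted in Ref.~\cite{AOT}.

We control an excess energy by Gr\"onwall's inequality, as in the relative entropy and modulated energy methods \cite{Yau,Brenier}.
A commutator is removed as a time derivative, as in Kato's adiabatic theorem \cite{Kato}.
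A single-pattern oscillator with a wall has appeared in the replica theory of the quantum spherical perceptron \cite{Artiaco}.
The new ingredient is an exact cancellation: when a spin current is divided by the transverse magnetisation, the large part of its commutator with the cost disappears.

Section \ref{sec:2} defines the model and states the results.
Section \ref{sec:3} proves the cancellation.
Sections \ref{sec:4} and \ref{sec:5} apply it at high and low pattern ratio, and Section \ref{sec:6} discusses what remains open.
Two auxiliary lemmas are derived in the appendices.

\section{\label{sec:2}Binary perceptron under quantum annealing}
Let $N$ be odd and $p=\lfloor\alpha N\rfloor$.
The inputs $\bm x_1,\dots,\bm x_p$ are independent and uniform on $\{\pm1\}^N$, and their labels are $y_\mu\in\{\pm1\}$.
We set $\bm\xi_\mu=y_\mu\bm x_\mu$ and denote the $p\times N$ matrix with these rows by $\Xi$.
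The margins, cost and training error of a student $\bm\sigma\in\{\pm1\}^N$ are
\begin{equation}
u_\mu=\frac{\bm\xi_\mu\cdot\bm\sigma}{\sqrt N},\qquad E=\sum_{\mu=1}^p\Theta(-u_\mu),\qquad \epsilon_t=\frac Ep,
\end{equation}
where $\Theta$ is the step function.
\emph{Teacher labels} are $y_\mu=\mathrm{sgn}(\bm w\cdot\bm x_\mu)$, with an independent uniform $\bm w\in\{\pm1\}^N$.
In that case $m=\bm w\cdot\bm\sigma/N$ is the overlap, and the generalisation error $\epsilon_g$ is the probability that student and teacher disagree on a new uniform input.
The two-dimensional central limit theorem gives $\epsilon_g=\pi^{-1}\arccos m+o(1)$ uniformly in $\bm\sigma$.

Functions of $\bm\sigma$ act as diagonal operators.
Let $X,Y,Z$ be the sums of the Pauli matrices $\sigma_i^x,\sigma_i^y,\sigma_i^z$, and let $(\hat x,\hat y,\hat z)=(X,Y,Z)/N$.
QA of duration $\tau$ is the evolution
\begin{equation}
\ii\,\partial_s\psi(s)=\tau\cH_s\psi(s),\qquad \cH_s=s\gamma E-(1-s)X,\qquad 0\le s\le1,
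\label{eq:QA}
\end{equation}
started from the uniform superposition.
Thus $\cH_s$ is a multiple of the Hamiltonian $E-\Gamma X$ of Refs.~\cite{BZ,AOT}, with $\Gamma=(1-s)/(s\gamma)$.
We take $\gamma=\pi N/p$ at high ratio and $\gamma=1$ at low ratio.
In both cases $\|\cH_s\|\le\pi N$, so time is measured at bounded energy per spin.

We write $\langle\cdot\rangle_s$ for the expectation in $\psi(s)$.
For a diagonal observable, this is the average over the student obtained by measuring the spins at time $s$.
The average over the dataset and teacher is $[\cdot]_{\mathcal D}$.
The standard Gaussian measure is $Du=G(u)du$, and $H(u)=\int_u^\infty Dt$.
``With high probability'' means with probability tending to one as $N\to\infty$ at fixed $\alpha$.

\begin{theorem}[High pattern ratio]\label{th:high}
There are absolute constants $C,c>0$ with the following property.
Fix $\alpha\ge1$, take teacher labels and $\gamma=\pi N/p$, and define $\theta_s=\arccos\min\{1,s/(1-s)\}$.
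With high probability, for all $\tau\ge1$ and $s\in[0,1]$,
\begin{equation}
\langle|\epsilon_g-\theta_s/\pi|\rangle_s+\langle|\epsilon_t-\theta_s/\pi|\rangle_s\le C(\alpha^{-c}+\tau^{-c}).
\end{equation}
In particular, $\langle\epsilon_g\rangle_1\le C(\alpha^{-c}+\tau^{-c})$.
\end{theorem}

At low ratio, we put $\lambda=1/(2\Gamma)=s/(2(1-s))$.
Let $\varphi_\lambda>0$ be the normalised ground state in $L^2(Du)$ of
\begin{equation}
-\varphi''+u\varphi'+\lambda\Theta(-u)\varphi=\nu(\lambda)\varphi,
\label{eq:one}
\end{equation}
and let $n_\lambda=\varphi_\lambda^2G$.
We denote by $\mathcal C_r$ the class of functions that are smooth up to the boundary on each of the half-lines $u<0$ and $u>0$, with every derivative of order $0,1,2,\dots$ being $O((1+|u|)^r)$.
A jump at the origin is allowed.

\begin{theorem}[Low pattern ratio]\label{th:low}
Let $\gamma=1$, and fix $\lambda_1>0$, $\varepsilon>0$ and $\zeta\in\mathcal C_1$.
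There are $\alpha_0,\tau_0>0$ such that, for each fixed $0<\alpha\le\alpha_0$, the following holds with high probability over the inputs.
For every choice of labels and every $\tau\ge\tau_0$,
\begin{align}
\Big|\frac1p\sum_\mu\langle\zeta(u_\mu)\rangle_s-\int\zeta\,n_\lambda\,du\Big|&\le\varepsilon&&(0\le\lambda\le\lambda_1),\label{eq:law}\\
\langle\epsilon_t\rangle_s&\le2/\lambda_1&&(\lambda_1\le\lambda\le\infty).\label{eq:train}
\end{align}
\end{theorem}

Equation \eqref{eq:train} includes the end of the schedule and applies to the random labels of Ref.~\cite{BZ}.
To compare with classical learning, we call a uniformly random solution of $E=0$ a \emph{Gibbs student}.
We measure flatness by $\epsilon_t^{(d)}$, the expected training error after each weight is flipped independently with a fixed probability $d\in(0,1/2)$.

\begin{corollary}[Generalisation and flatness]\label{cor}
Take teacher labels and $\gamma=1$, and measure the spins when the field equals $\Gamma$.
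Let $N\to\infty$ (upper or lower limit), then $\alpha\to0$ and $\tau\to\infty$, and finally $\Gamma\to0$.
Then
\begin{equation}
\frac{[\langle m\rangle_s]_{\mathcal D}}\alpha\to\frac4\pi,\qquad
\frac{1/2-[\langle\epsilon_g\rangle_s]_{\mathcal D}}\alpha\to\frac4{\pi^2},\qquad
[\langle\epsilon_t^{(d)}\rangle_s]_{\mathcal D}\to\int_0^\infty2u^2H\Big(\frac{(1-2d)u}{2\sqrt{d(1-d)}}\Big)Du .
\end{equation}
For the Gibbs student, the corresponding limits are $2/\pi$, $2/\pi^2$ and $\pi^{-1}\arccos(1-2d)$.
As $d\to0$, the two flatness profiles are asymptotic to $16d^{3/2}/(3\pi)$ and $2d^{1/2}/\pi$, respectively.
\end{corollary}

\section{\label{sec:3}Force exerted by the rough landscape}
Throughout, $C$ denotes absolute constants.
We take $N$ large with all other parameters fixed, and $o(\cdot)$ refers to this limit.

\subsection{Notation and elementary bounds}
For a function $V(\bm\sigma)$, let $\partial_iV=(V|_{\sigma_i=1}-V|_{\sigma_i=-1})/2$. Then
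\begin{equation}
\ii[V,\sigma_i^y]=2(\partial_iV)\sigma_i^x,\qquad \ii[V,\sigma_i^x]=-2(\partial_iV)\sigma_i^y,\qquad
\partial_ih(u_\mu)=\frac{\xi_{\mu i}}{\sqrt N}h'(u_\mu)+O\Big(\frac{\|h''\|_\infty}N\Big).
\label{eq:comm}
\end{equation}
For a width $0<\delta\le1$, we split the cost into a smooth and a rough part:
\begin{equation}
E=F+R,\qquad F=\sum_\mu f(u_\mu),\qquad R=\sum_\mu r(u_\mu),\qquad f(u)=H(u/\delta).
\end{equation}
With $\omega(u)=e^{-u^2/4\delta^2}$, both $|r(u)|$ and $|r(u\pm2/\sqrt N)|$ are at most $C\omega(u)$.
For a family of operators $O_\mu$, we define
\begin{equation}
\|O\phi\|_\omega^2=\sum_\mu\|\omega(u_\mu)^{1/2}O_\mu\phi\|^2,\qquad
\Lambda=\max_{\bm\sigma}\Big\|\sum_\mu\omega(u_\mu)\bm\xi_\mu\bm\xi_\mu^T\Big\|\le\|\Xi\|^2 .
\end{equation}
The case $O_\mu=1$ is written $\|\phi\|_\omega$.
Estimating at each $\bm\sigma$ separately gives, for state vectors $\phi_i$ and functions $h_i(\bm\sigma)$,
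\begin{equation}
\Big\|\sum_ih_i\phi_i\Big\|^2\le\max_{\bm\sigma}|\bm h|^2\sum_i\|\phi_i\|^2,\qquad
\sum_\mu\Big\|\omega(u_\mu)^{1/2}\sum_i\xi_{\mu i}\phi_i\Big\|^2\le\Lambda\sum_i\|\phi_i\|^2 .
\label{eq:CS}
\end{equation}
For self-adjoint $S$ and $h(S)=\int\hat h(t)e^{\ii tS}dt$, Duhamel's formula gives $\|[O,h(S)]\|\le\|[O,S]\|\int|t\hat h(t)|dt$.
The same bound holds for derivatives with respect to a parameter.
We use it for all smooth cutoffs.

A \emph{current} is an operator $J=\sum_ib_i\sigma_i^y$, where $b_i(\bm\sigma)$ is real and independent of $\sigma_i$.
We write $\bar b=\max_{\bm\sigma}|\bm b|$ and $M_{ij}=\partial_jb_i$.
We assume that $\bar b\le L\sqrt N$ and $\max_{\bm\sigma}\|M\|\le L$, with $L$ independent of $N$.
The current $Y$ has $L=1$.

Fix a smooth non-decreasing $k_0$ with $k_0(t)=1/4$ for $t\le0$ and $k_0(t)=t$ for $t\ge1/2$.
Fix also a smooth $\ell_0$ that equals one for $t\le1/2$ and zero for $t\ge3/4$.
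For a scale $0<\rho\le1$, we define
\begin{equation}
k=\rho\,k_0(\hat x/\rho),\qquad \ell=\ell_0(\hat x/\rho),\qquad A=\tfrac12\{k^{-1},J\}.
\label{eq:A}
\end{equation}
The operator $A$ is a regularised $J/\hat x$.
In this section and the next, $K$ denotes constants bounded by $(2/\rho)^C$.

For odd integers $\kappa$, let $h_0(\kappa)=-\frac12(-1)^{(|\kappa|-1)/2}$.
The only assumptions on the dataset in this section are
\begin{equation}
\|\Xi\|\le C(\sqrt N+\sqrt p),\qquad \max_{\bm\sigma}\Big|\sum_\mu h_0(\bm\xi_\mu\cdot\bm\sigma)\bm\xi_\mu\Big|\le C\sqrt{Np}.
\label{eq:D}
\end{equation}

\subsection{The cancellation}
Fix one pattern, omit its index, and put $\kappa=\bm\xi\cdot\bm\sigma$.
A spin flip changes $\kappa$ by $\pm2$.
Therefore $X=T+T^\dagger$ and $J=U+U^\dagger$, where $T$ and $U$ raise $\kappa$ by two.
For a function $h$ of $\kappa$, let $h_\pm=h(\kappa\pm2)$.
Then $hT=Th_+$ and $hT^\dagger=T^\dagger h_-$, and likewise for $U$. We set
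\begin{equation}
P=T-T^\dagger=\ii\sum_i\xi_i\sigma_i^y,\qquad P'=U-U^\dagger=-\ii\sum_i\xi_ib_i\sigma_i^x .
\end{equation}
We have $\|T\|\le N$ and $[T,T^\dagger]=\kappa$. Moreover,
\begin{equation}
\|U\|+\|[T,U]\|+\|[T^\dagger,U]\|\le CLN.
\label{eq:TU}
\end{equation}
Indeed, each commutator has the form $\sum_{i\ne j}o_iM_{ij}o_j'+\sum_ib_io_i''$, with single-site operators of norm at most two.
The Cauchy--Schwarz inequality at each $\bm\sigma$ bounds the matrix elements of the first sum between unit vectors by $4N\max\|M\|$.
The second sum and $U$ are bounded by Eq.~\eqref{eq:CS}.

\begin{lemma}\label{lem:leak}
Assume Eq.~\eqref{eq:D}.

(i) We have $\|[E,X]\|+\|[R,X]\|\le CN\sqrt p$ and $\|[R,J]\|\le C\bar b\sqrt{Np}$.

(ii) Let $S$ be the sum of $tE$, with $t\ge0$, and a real function of $X$.
Let $Q$ and $\Pi$ be the spectral projectors onto $S\le e$ and $\hat x\le3\rho/4$.
If $\Pi S\Pi\ge(e+e')\Pi$ with $e'>0$, then $\|\ell Q\|\le Kt\sqrt p/e'$.
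\end{lemma}
\begin{proof}
(i) The identity $\Theta(-\kappa-2)-\Theta(-\kappa)=h_0(\kappa+2)+h_0(\kappa)$ gives $[\Theta(-\kappa),J]=\{h_0,P'\}$ and $[\Theta(-\kappa),X]=\{h_0,P\}$.
Summing over the patterns and using Eqs.~\eqref{eq:CS} and \eqref{eq:D} gives both bounds for $E$.
The commutators with $F$ are of lower order, because $|\bm\partial F|=O(\sqrt N)$ by Eq.~\eqref{eq:comm}.

(ii) Since $\Pi\ell=\ell$, we have $(\Pi S\Pi)\ell Q-\ell QS=\Pi[S,\ell]Q$. Hence
$\ell Q=\int_0^\infty e^{-t'\Pi S\Pi}\,\Pi[S,\ell]Q\,e^{t'S}dt'$.
By (i), $\|[S,\ell]\|\le Kt\sqrt p$.
\end{proof}

The bound in (i) is of order $N^{3/2}$, whereas we need a small multiple of $p$.
The next estimate provides it for $A$.

\begin{proposition}\label{prop}
Assume Eq.~\eqref{eq:D}. Let $\|\psi\|\le1$ and $\psi_j=k^{-j}\psi$. Then
\begin{align}
|\langle\psi,[R,A]\psi\rangle|\le{}&\max_{j,j'\in\{1,2\}}\Big\{\frac C{N^2}\|P\psi_j\|_\omega\big(\|P'X\psi_{j'}\|_\omega+\|PJ\psi_{j'}\|_\omega\big)+KL\sqrt p\,\|\psi_j\|_\omega\Big\}\nonumber\\
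&+K\bar b\sqrt{Np}\,\|\ell\psi\|+o(N).
\label{eq:force}
\end{align}
\end{proposition}
\begin{proof}
We first apply the quotient rule.
Write $\mathsf DO=[R,O]$.
Lemma \ref{lem:leak} bounds $\mathsf D$ of each of our functions of $\hat x$ by $K\sqrt p$, and Eq.~\eqref{eq:TU} bounds their commutators with $J$ by $KL$.
Using $\mathsf Dk^{-1}=-k^{-1}(\mathsf Dk)k^{-1}$, we obtain
\begin{equation}
\langle\psi,(\mathsf DA)\psi\rangle=\tfrac12\big\langle\psi_1,\big(\{k,\mathsf DJ\}-\{J,\mathsf Dk\}\big)\psi_1\big\rangle+o(N).
\end{equation}
Write $k=\hat x+k_1$.
Then $k_1=k_1\ell$ and $\mathsf Dk_1=(\mathsf Dk_1)\ell+\ell k_1\mathsf D\ell$.
In every term containing $k_1$, a factor $\ell$ reaches one of the two vectors after being commuted through at most one $J$.
Since $\|J\|\le\bar b\sqrt N$, these terms are bounded by the second line of Eq.~\eqref{eq:force}.
The same bound allows us to replace the left vector $\psi_1=(\hat x+k_1)\psi_2$ by $\hat x\psi_2$.
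It remains to estimate $N^{-2}\langle\psi_2,X\mathcal G\psi_1\rangle$, where
\begin{equation}
\mathcal G=\tfrac12\{X,\mathsf DJ\}-\tfrac12\{J,\mathsf DX\}=XRJ-JRX-\tfrac12\{[X,J],R\}.
\end{equation}

Consider the contribution $\mathcal G_r$ of one pattern, and put $B=T^\dagger U-U^\dagger T$.
This operator is anti-Hermitian and \emph{commutes with} $\kappa$.
Moving $r$ to the right verifies the exact identities
\begin{align}
XrJ-JrX&=B(r_+-r_-)+[T,U](r_+-r_-)+[X,J]r_-,\\
X(r_+-r_-)&=2rP-P(r_++r_-).
\end{align}
The second identity is a summation by parts across the decision boundary.
Because $B$ commutes with $r$ and $r_\pm$, it gives
$XB(r_+-r_-)=2BrP-P(r_++r_-)B+2r[P,B]$.
Together with $Xr=r_-T+r_+T^\dagger$ and Eq.~\eqref{eq:TU}, this yields
\begin{equation}
X\mathcal G_r=2BrP-P(r_++r_-)B+\mathcal R.
\label{eq:key}
\end{equation}
Here $\mathcal R$ is a sum of boundedly many terms $hO$ or $Oh$, with $h\in\{r,r_+,r_-\}$ and $\|O\|\le CLN^2$.
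Finally, substituting $T=(X+P)/2$ and $U=(J+P')/2$ shows that
\begin{equation}
\|B-\tfrac12(P'X-PJ)\|\le CLN.
\label{eq:B}
\end{equation}
We sum the matrix elements of Eq.~\eqref{eq:key} over the patterns, using $|r|,|r_\pm|\le C\omega$ and the Cauchy--Schwarz inequality.
The first two terms give the first term of Eq.~\eqref{eq:force}, and $\mathcal R$ gives the second.
The error in Eq.~\eqref{eq:B} contributes $O(\sqrt N)$, since $\|P\psi_j\|_\omega=O(N)$.
\end{proof}

Below, $\chi_0$ is a fixed smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[0,1/2]$.

\section{\label{sec:4}Mean field analysis at high pattern ratio}
We prove Theorem \ref{th:high}.
A gauge transformation, which preserves $X$ and the initial state, lets us take $\bm w=(1,\dots,1)$, so that $m=\hat z$.
We set
\begin{equation}
\delta=\alpha^{-1/5},\qquad\eta=\alpha^{-1/20},\qquad\hat\theta=\arccos\hat z,\qquad
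\vartheta(z)=\arccos\frac z{\sqrt{1+\delta^2}},\qquad V_0=N\vartheta(\hat z).
\end{equation}
The following properties are derived in Appendix \ref{app:A}.

\begin{lemma}\label{lem:data}
With high probability, Eq.~\eqref{eq:D} holds, $\Lambda\le C\eta^2p$, and for all $\bm\sigma$,
\begin{equation}
|\pi E/p-\hat\theta|\le C\eta,\qquad\sum_i|\partial_i(\gamma F-V_0)|\le C\eta N .
\end{equation}
\end{lemma}

The rest of the argument is deterministic.
We use the usual classical limit of collective spins.
Consider a self-adjoint polynomial in continuous functions of $\hat x$, of $\hat y$ and of $\hat z$.
Its \emph{symbol} is obtained by replacing these operators by numbers.
If the symbol is non-negative on the ball $x^2+y^2+z^2\le1$, the operator is at least $-o(1)$.
Indeed, modulo sequences of operators whose norms tend to zero, $\hat x,\hat y,\hat z$ commute and have joint spectrum in this ball, since $X^2+Y^2+Z^2\le N(N+2)$.
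The statement is uniform over compact families of functions.

\subsection{Before the transition}
Let $s<1/2$ and $\rho=\sin\theta_s\ge\eta$.
The function $s\theta-(1-s)\sin\theta$ on $[0,\pi]$ has its minimum $e_s\le0$ at $\theta_s$.
By concavity, $\sin(\theta_s+t(\theta-\theta_s))\ge(1-t)\rho$ for $t\in[0,1]$.
With $\theta=\arccos z$, Taylor's formula therefore gives, on the unit ball,
\begin{equation}
d_s:=s\theta-(1-s)x-e_s\ge\frac{\sin\theta-x}2+\frac\rho6(\theta-\theta_s)^2\ge\frac\rho{12}(\rho-x)^2 .
\label{eq:ds}
\end{equation}
Define the excess energy $D_s=\cH_s/N-e_s+C_1\eta$.
By Lemma \ref{lem:data}, we can choose $C_1$ so that $D_s\ge s\hat\theta-(1-s)\hat x-e_s+\eta$. Then
\begin{equation}
D_s\ge\frac\rho6(\hat\theta-\theta_s)^2,\qquad D_s\ge\frac\rho{12}(\rho-\hat x)^2 .
\label{eq:coercive}
\end{equation}
Let $Q$ project onto $D_s\le\rho^3/400$.
The second bound gives $\Pi D_s\Pi\ge\rho^3\Pi/192$, so $\|\ell Q\|\le K/\sqrt p$ by Lemma \ref{lem:leak}.

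Take $J=Y$ in Eq.~\eqref{eq:A}.
Equation \eqref{eq:CS} gives $\|P\phi\|_\omega,\|P'\phi\|_\omega\le\sqrt{\Lambda N}\|\phi\|$ and $\|\phi\|_\omega\le\sqrt\Lambda\|\phi\|$.
Proposition \ref{prop} then yields
\begin{equation}
\|Q[R,A]Q\|\le K(\Lambda+\sqrt{p\Lambda}+N)\le K\eta p.
\label{eq:Rhigh}
\end{equation}
By Lemma \ref{lem:data} and the row-sum bound on the operator norm, the commutators of $\gamma F-V_0$ with $X$ and $Y$ have norm at most $C\eta N$.
Hence $\|[\gamma F-V_0,A]\|\le K\eta N$.

Only the collective part of $\cH_s$ remains.
Equation \eqref{eq:comm} gives $\ii[V_0,\hat y]=2\vartheta'(\hat z)\hat x+o(1)$ and $\ii[V_0,\hat x]=-2\vartheta'(\hat z)\hat y+o(1)$.
By Duhamel's formula, the chain rule holds for $[V_0,k^{-1}]$ up to $o(1)$.
Also $\ii[X,\hat y]=-2\hat z$.
Thus, up to $o(1)$, the operator $\hat\theta-\theta_s+\ii[sV_0-(1-s)X,A]/(2(1-s)N)$ has the symbol
\begin{equation}
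\Psi=\theta-\theta_s+\frac zk-\frac{\cos\theta_s}{\sqrt{\sin^2\theta+\delta^2}}\Big(\frac xk+\frac{k'y^2}{k^2}\Big).
\end{equation}
For $x\ge\rho/2$ we have $k=x\le\sin\theta$, and so
\begin{equation}
\Psi\le\theta-\theta_s+\frac{\cos\theta-\cos\theta_s}{\sin\theta}+\frac{4(\sin\theta-x+\delta)}{\rho^2}
\le\frac{(\theta-\theta_s)^2}\rho+\frac{4(\sin\theta-x+\delta)}{\rho^2}\le\frac{8d_s+4\delta}{\rho^2}.
\end{equation}
For $x<\rho/2$ we have $\Psi\le K\ell^2$, and $Q\ell^2Q=o(1)$.
Combining these bounds with Eq.~\eqref{eq:Rhigh}, we get
\begin{equation}
Q\Big(\hat\theta-\theta_s+\frac{\ii[\cH_s,A]}{2(1-s)N}\Big)Q\le Q\Big(\frac8{\rho^2}D_s+K\eta\Big)Q.
\label{eq:local}
\end{equation}

Next we remove the projector. Put $\chi=\chi_0(400D_s/\rho^3)$ and $A_s=\chi A\chi/(2(1-s)^2N)$.
Then $\|A_s\|+\|\partial_sA_s\|\le K$ and $(1-\chi)^2\le800D_s/\rho^3$.
For $O=\hat\theta-\theta_s$, Eq.~\eqref{eq:coercive} gives
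\[
|\langle\psi,(O-\chi O\chi)\psi\rangle|\le\|(1-\chi)\psi\|\,(\|O\psi\|+\|O\chi\psi\|)\le C\rho^{-2}\langle\psi,D_s\psi\rangle .
\]
Since $\chi$ commutes with $\cH_s$, Eq.~\eqref{eq:local} becomes an inequality on the whole Hilbert space:
\begin{equation}
\frac{\hat\theta-\theta_s}{1-s}+\ii[\cH_s,A_s]\le\frac C{\rho^2}D_s+K\eta.
\label{eq:virial}
\end{equation}

Let $\Delta(s)=\langle D_s\rangle_s\ge0$, so that $\Delta(0)=C_1\eta$.
From $\partial_s\cH_s=(\gamma E-\cH_s)/(1-s)$ and $\partial_se_s=(\theta_s-e_s)/(1-s)$, we have $\Delta'\le\langle\hat\theta-\theta_s\rangle_s/(1-s)+C\eta$.
Equations \eqref{eq:QA} and \eqref{eq:virial} show that $\tilde\Delta=\Delta+\langle A_s\rangle_s/\tau$ satisfies
\begin{equation}
\tilde\Delta'\le C\rho^{-2}\tilde\Delta+K(\eta+\tau^{-1}).
\end{equation}
The quantity $\rho^2=(1-2s)/(1-s)^2$ decreases with $s$, and $\int_0^s\rho^{-2}ds'\le\ln(2/\rho)$.
Gr\"onwall's inequality gives $\Delta(s)\le(2/\rho)^{C_2}(\eta+\tau^{-1})$ for an absolute constant $C_2$.

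Set $\varepsilon=(\eta+\tau^{-1})^{1/(C_2+3)}$.
We may assume $\varepsilon\le1/2$, since otherwise the theorem is trivial. Then $\eta\le\varepsilon^3$.
Define $s_1<1/2$ by $\sin\theta_{s_1}=\varepsilon$.
For $s\le s_1$ we obtain $\Delta(s)\le C\varepsilon^3$, and Eq.~\eqref{eq:coercive} gives
\begin{equation}
\langle|\hat\theta-\theta_s|\rangle_s\le C\varepsilon.
\label{eq:track}
\end{equation}

\subsection{Through the transition}
For $s\ge s_1$, the energy balance alone is sufficient.
Use the variable $t=2-1/s$, which runs from some $t_1\ge-\varepsilon^2$ to $1$.
Put $\bar\theta=\langle\hat\theta\rangle_s$ and $\mathcal E(t)=\langle\cH_s\rangle_s/(sN)+C_3\varepsilon^3$.
The classical limit and Jensen's inequality give $\langle\hat x\rangle_s\le\sin\bar\theta+\eta$.
For a suitable absolute $C_3$, we therefore have
\begin{equation}
\mathcal E(t_1)\le C\varepsilon^3,\qquad\mathcal E'=\langle\hat x\rangle_s\le\bar\theta+\eta,\qquad
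\mathcal E\ge t(\bar\theta+\eta)+(1-t)(\bar\theta-\sin\bar\theta).
\end{equation}
Let $\theta_*$ be the maximum of $\bar\theta$ on $[t_1,\varepsilon^2]$.
Since $\theta-\sin\theta\ge\theta^3/\pi^2$, these relations imply $\theta_*^3\le C\varepsilon^3+C\varepsilon^2\theta_*$.
Thus $\theta_*\le C\varepsilon$ and $\mathcal E(\varepsilon^2)\le C\varepsilon^3$.
For $t\ge\varepsilon^2$ they imply $\mathcal E'\le\mathcal E/t$.
Hence $\mathcal E/t$ does not increase, and $\bar\theta\le\mathcal E/t\le C\varepsilon$.
As $\theta_s\le C\varepsilon$ for $s\ge s_1$, Eq.~\eqref{eq:track} holds for all $s$.
Both $\pi\epsilon_g$ and $\pi\epsilon_t$ lie within $C\eta$ of $\hat\theta$, which proves Theorem \ref{th:high}.\qed

\section{\label{sec:5}Mean field analysis at low pattern ratio}
We now take $\gamma=\rho=1$ and $\lambda\in[0,\lambda_1]$.
For small $\alpha$, with high probability,
\begin{equation}
\|\Xi\Xi^T/N-1\|\le C\sqrt\alpha,\qquad\|\Xi_I\|^2\le\alpha^{1/4}N\quad\text{for all }|I|\le\alpha^{1/3}N,
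\label{eq:lowdata}
\end{equation}
where $\Xi_I$ consists of the columns in $I$.
These are the standard singular value bounds for matrices of independent signs (Theorems 4.6.1 and 4.4.5 of Ref.~\cite{Vershynin}), with a union bound over $I$.
They do not depend on the signs of the rows, so they hold for all labels at once.
They imply Eq.~\eqref{eq:D}.
In this section $K$ may depend on $\lambda_1$, on the test functions and on the energy cutoff $\Omega$ below.
It does not depend on $\alpha$, $N$, $\tau$ or $\delta$.

\subsection{Single-pattern variables}
A dot denotes $\partial_\lambda$, and $\Theta$ abbreviates $\Theta(-u)$.
Put $g=\varphi_\lambda'/\varphi_\lambda$ and $W=n_\lambda'/n_\lambda=2g-u$.
Equation \eqref{eq:one} reads
\begin{equation}
g'=ug-g^2+\lambda\Theta-\nu.
\label{eq:riccati}
\end{equation}
All $u$ derivatives are taken away from the origin, which is never a value of $u_\mu$.
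Appendix \ref{app:B} gives the following facts, with bounds uniform in $\lambda\le\lambda_1$.

\begin{lemma}\label{lem:ode}
(i) We have $0\le\nu,\dot\nu\le1$, and $g$ is a continuous member of $\mathcal C_0$.

(ii) For $\zeta\in\mathcal C_1$, the equation $h'+Wh=\zeta-\int\zeta n_\lambda\,du$ has a continuous solution in $\mathcal C_0$.

(iii) There is a function $q_*\in\mathcal C_{-1/2}$, continuously differentiable in $u$ and $\lambda$, such that $q_*''+2\lambda\Theta q_*$ is continuous and
\begin{equation}
uq_*+q_*'''+W^2q_*'+2(Wq_*')'=-2(\Theta-\dot\nu).
\label{eq:qstar}
\end{equation}
\end{lemma}

Define
\begin{equation}
l_i=\frac{\sigma_i^z-\ii\sigma_i^y}2,\quad\Pi_i=l_i^\dagger l_i=\frac{1-\sigma_i^x}2,\quad\cN=\sum_i\Pi_i,\quad
v_\mu=\frac{\bm\xi_\mu\cdot\bm\sigma^y}{\sqrt N},\quad a_\mu=\frac{u_\mu-\ii v_\mu}2=\frac{\bm\xi_\mu\cdot\bm l}{\sqrt N}.
\end{equation}
Up to a constant, $\cH_s$ equals $2(1-s)pS_\lambda$, where $S_\lambda=(\cN+\lambda E)/p$.
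For a vector $\psi$, not necessarily normalised, we write
\begin{equation}
\av O=\frac1p\sum_\mu\langle\psi,O_\mu\psi\rangle,\qquad\|\psi\|_*^2=\|\psi\|^2+\frac{\langle\psi,\cN\psi\rangle}p .
\end{equation}
The signs $\approx$ and $\lesssim$ mean equality and inequality up to an additive error that vanishes when $N\to\infty$ and then $\alpha\to0$.
The error is uniform over datasets obeying Eq.~\eqref{eq:lowdata}, over $\lambda\le\lambda_1$, and over vectors with a fixed bound on $\|\psi\|_*$.

Equation \eqref{eq:lowdata} and the identity $u^2+v^2=4a^\dagger a+2\hat x$ give
\begin{equation}
\sum_\mu a_\mu^\dagger a_\mu\le(1+C\sqrt\alpha)\cN,\qquad\av{u^2+v^2}\le C\|\psi\|_*^2,\qquad\|(1-\hat x)\psi\|^2\le4\alpha\|\psi\|_*^2 .
\label{eq:apriori}
\end{equation}
For real $h$, let $\cI(h)=\av{\frac\ii2[h(u),v]}$, so that $|\cI(h)|\le C\|\psi\|_*\av{h^2}^{1/2}$.
If $h$ is smooth with bounded $h'$ and $h''$, Eq.~\eqref{eq:comm} gives $\frac\ii2[h,v]=h'\hat x+O(N^{-1/2})$. Hence
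\begin{equation}
\cI(h)\approx\av{h'}.
\label{eq:CCR}
\end{equation}
Taking $h(u)=\int_0^u\omega$, for which $|h|\le C\delta$, we obtain
\begin{equation}
\av\omega\lesssim C\delta\|\psi\|_*^2.
\label{eq:anti}
\end{equation}

Thus the margins cannot concentrate at zero, and by Eq.~\eqref{eq:apriori} their second moment is bounded.
This gives an approximation principle.
If $h_j\to0$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$ and $|h_j|\le K(1+|u|)$, then $\av{|h_j|}\lesssim\varepsilon_j$ with $\varepsilon_j\to0$.
By mollification and truncation, Eq.~\eqref{eq:CCR} therefore extends to every continuous $h\in\mathcal C_{1/2}$.

Put $\tilde a=a-g(u)$.
Then $v=\ii(2\tilde a+W)$ and $h\tilde a+\tilde a^\dagger h=-Wh-\frac\ii2[h,v]$.
For continuous $h\in\mathcal C_{1/2}$, it follows that
\begin{equation}
\av{h\tilde a+\tilde a^\dagger h}\approx-\av{h'+Wh}.
\label{eq:stein}
\end{equation}
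With $h=g$, Eq.~\eqref{eq:riccati} gives $\av{a^\dagger a+\lambda\Theta-\nu}\approx\av{\tilde a^\dagger\tilde a}$.
By Eq.~\eqref{eq:apriori},
\begin{equation}
\av{\tilde a^\dagger\tilde a}\lesssim\langle\psi,(S_\lambda-\nu)\psi\rangle.
\label{eq:square}
\end{equation}

\subsection{Force balance}
Fix $\Omega\ge2$, and let $Q$ project onto $S_\lambda\le\Omega$.
Then $\|\cN Q\|\le Kp$, because $\|E\|\le p$.
Since $\Pi S_\lambda\Pi\ge\Pi/(8\alpha)$, Lemma \ref{lem:leak} gives $\|\ell Q\|\le K\alpha/\sqrt p$ for small $\alpha$.
For a real $q\in C_c^\infty(\mathbb R)$ with primitive $\Phi$, we use the current with $b_i=\partial_i\sum_\mu\Phi(u_\mu)$.

\begin{lemma}\label{lem:virial}
This current satisfies $\|AQ\|\le Kp$. For $\psi=Q\psi$ with $\|\psi\|\le1$,
\begin{equation}
\langle\psi,\ii[S_\lambda,A]\psi\rangle\approx\cV(q):=\av{uq-vq'v-2\lambda\Theta q'}+\cI(q''+2\lambda\Theta q).
\end{equation}
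Both statements are uniform over bounded families in $C_c^\infty(\mathbb R)$.
\end{lemma}
\begin{proof}
\emph{Bounds on the current.}
By Eq.~\eqref{eq:comm}, $\bm b$ differs from $\Xi^Tq(\bm u)/\sqrt N$ by a vector of squared length at most $K\alpha p$.
Equation \eqref{eq:lowdata} then gives
\begin{equation}
\bar b\le K\sqrt p,\qquad|\Xi\bm b/\sqrt N-q(\bm u)|^2\le K\alpha p.
\label{eq:b}
\end{equation}
At most $K\sqrt\alpha N$ coordinates have $|b_i|>\alpha^{1/4}$, and by Eq.~\eqref{eq:lowdata} their squares sum to at most $K\alpha^{1/4}p$.
Since $b_i$ commutes with $\Pi_i$, separating these coordinates gives
\begin{equation}
\sum_i\|b_i\Pi_i\phi\|^2\le K\alpha^{1/4}p\|\phi\|_*^2 .
\label{eq:bPi}
\end{equation}
Taylor's formula for one pattern gives, for $i\ne j$,
\begin{align}
\sum_i\sigma_i\partial_i\Phi&=uq-q'+O(N^{-1/2}),\label{eq:T1}\\
\partial_i\partial_j\Phi&=\frac{\xi_i\xi_j}N\Big(q'+\frac{4q'''}{3N}\Big)-\frac{\sigma_i\xi_j+\xi_i\sigma_j}{N^{3/2}}q''+\frac{\sigma_i\sigma_j}{N^2}q'''+O(N^{-5/2}).\label{eq:T2}
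\end{align}
Summing Eq.~\eqref{eq:T2} over the patterns and using $\|\Xi\|^2\le CN$ shows that $\|M\|\le K$.
Thus we may take $L\le K$.
From $J=\ii(2\sum_ib_il_i-\bm b\cdot\bm\sigma)$ and Eqs.~\eqref{eq:CS} and \eqref{eq:T1}, we get $\|J\phi\|\le Kp\|\phi\|_*$.
Bounded functions of $\hat x$ are bounded for $\|\cdot\|_*$, so $\|AQ\|\le Kp$.

\emph{Transverse field.}
Equation \eqref{eq:comm} gives $\ii[\cN,J]=\bm b\cdot\bm\sigma-\sum_{i\ne j}\sigma_i^yM_{ij}\sigma_j^y$.
We insert Eqs.~\eqref{eq:T1} and \eqref{eq:T2} and use $\sigma^y\sigma^z=\ii\sigma^x$.
Completing the double sum by its diagonal cancels the term $-q'$, and each pattern contributes
\begin{equation}
uq-v\Big(q'+\frac{4q'''}{3N}\Big)v+\ii\hat xq''v-\ii vq''\hat x-\hat xq'''\hat x+O(N^{-1/2}).
\end{equation}
In particular, $|\langle\phi,[\cN,J]\psi\rangle|\le Kp\|\phi\|_*\|\psi\|_*$.
From $(k^{-1}-1)^2\le C\cN/N$ and $\|\cN Q\|\le Kp$, we have $\|(k^{-1}-1)\psi\|_*^2\le K\alpha$.
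As $k$ commutes with $\cN$, we may replace $A$ by $J$.
By Eq.~\eqref{eq:apriori}, we may also replace $\hat x$ by one.
Equation \eqref{eq:CCR} with $h=q''$ then gives
\begin{equation}
p^{-1}\langle\psi,\ii[\cN,A]\psi\rangle\approx\av{uq-vq'v}+\cI(q'').
\label{eq:kin}
\end{equation}

\emph{Smooth part of the cost.}
Fix $\delta$, and let $K_\delta$ denote constants that may also depend on it.
We have $|\bm\partial F|\le K_\delta\sqrt p$.
Hence $\|[F,k^{-1}]\|\le K_\delta\sqrt\alpha$ and $\|[F,J]\|\le K_\delta p$.
Together with $\|J\psi\|\le Kp$, this again lets us replace $A$ by $J$.
Now $\ii[F,J]=2\sum_i(\partial_iF)b_i(1-2\Pi_i)$.
The terms with $\Pi_i$ are negligible by Eqs.~\eqref{eq:CS} and \eqref{eq:bPi}.
Equations \eqref{eq:comm}, \eqref{eq:b} and \eqref{eq:CCR} yield
\begin{equation}
p^{-1}\langle\psi,\ii[F,A]\psi\rangle\approx2\av{f'q}\approx2\cI(fq)-2\av{fq'}.
\label{eq:smooth}
\end{equation}

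\emph{Rough part of the cost.}
Let $\phi$ be $\psi_j$ or $\hat x\psi_j$, so that $\|\phi\|_*\le K$.
Since $P=\ii\sqrt Nv$, Eqs.~\eqref{eq:CS}, \eqref{eq:apriori} and \eqref{eq:anti} give
\[
\|P\phi\|_\omega\le K\sqrt{Np},\qquad\|PJ\phi\|_\omega\le CN\|J\phi\|\le KNp,\qquad\|\phi\|_\omega^2/p\lesssim K\delta .
\]
Also $\ii P'_\mu=\bm\xi_\mu\cdot\bm b-2\sum_i\xi_{\mu i}b_i\Pi_i$.
Equations \eqref{eq:CS}, \eqref{eq:b} and \eqref{eq:bPi} therefore give $\|P'\phi\|_\omega^2\le KN\|\phi\|_\omega^2+K\alpha^{1/4}Np$.
Finally, $\bar b\sqrt{Np}\|\ell\psi\|\le K\sqrt\alpha\,p$.
Proposition \ref{prop} now shows that
\begin{equation}
p^{-1}|\langle\psi,[R,A]\psi\rangle|\lesssim K\sqrt\delta.
\label{eq:rough}
\end{equation}
We combine Eqs.~\eqref{eq:kin}--\eqref{eq:rough} and let $\delta\to0$.
The approximation principle replaces $f$ by $\Theta$, which proves the lemma.
\end{proof}

The functional $\cV$ is also defined at $q_*$.
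Expanding $v=\ii(2\tilde a+W)$ and applying Eq.~\eqref{eq:stein} to $h=Wq_*'$ gives
\[
\av{vq_*'v}\approx\av{4\tilde a^\dagger q_*'\tilde a-W^2q_*'-2(Wq_*')'}.
\]
Applying Eq.~\eqref{eq:CCR} to the continuous function $q_*''+2\lambda\Theta q_*$, and then using Eq.~\eqref{eq:qstar}, we find
\begin{equation}
\cV(q_*)\approx-2\av{\Theta-\dot\nu}-4\av{\tilde a^\dagger q_*'\tilde a}.
\label{eq:Vstar}
\end{equation}

\subsection{Proof of Theorem \ref{th:low}}
Up to a phase, the state obeys $\ii\partial_\lambda\psi=\tau_\lambda pS_\lambda\psi$, with $\tau_\lambda=4\tau/(1+2\lambda)^3$.
Since $S_0\psi(0)=0$ and $\|\dot S_\lambda\|\le1$, differentiating $\|S_\lambda\psi\|^2$ gives
\begin{equation}
\|S_\lambda\psi\|\le\lambda,\qquad\|\cN\psi\|\le2\lambda p.
\label{eq:Sbound}
\end{equation}
Let $\Delta=\langle\psi,(S_\lambda-\nu)\psi\rangle$, so that $\Delta(0)=0$ and $\dot\Delta=\av{\Theta-\dot\nu}$.
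Put $K_0=2\sup_{u,\lambda\le\lambda_1}|q_*'|$, which depends only on $\lambda_1$.

Given $\varepsilon'>0$, we make three choices.
First, we take $\Omega$ so large that $\chi=\chi_0(S_\lambda/\Omega)$ satisfies $\|(1-\chi)\psi\|\le2\lambda_1/\Omega\le\varepsilon'$.
Second, we mollify and truncate $q_*$ in $u$ to obtain $q_\lambda\in C_c^\infty$ with $|\cV(q_\lambda)-\cV(q_*)|\lesssim\varepsilon'$ on the unit ball of the range of $Q$.
This is possible because the first derivatives converge uniformly, while the other terms are covered by the approximation principle.
The families $q_\lambda$ and $\dot q_\lambda$ are bounded in $C_c^\infty$.
Third, we take $\alpha$ small and $N$ large.

Let $A$ be built from $q_\lambda$.
We apply Lemma \ref{lem:virial} and Eqs.~\eqref{eq:Vstar} and \eqref{eq:square} to the vector $\chi\psi$.
Since $\nu\le1\le\Omega/2$, we have $(1-\chi^2)(S_\lambda-\nu)\ge0$. We obtain
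\begin{equation}
\dot\Delta+\tfrac12\langle\chi\psi,\ii[S_\lambda,A]\chi\psi\rangle\le K_0\Delta+C\varepsilon'.
\end{equation}
Set $A_\lambda=\chi A\chi/(2p\tau_\lambda)$.
We have $\|\dot\chi\|\le K$, and Lemma \ref{lem:virial} gives $\|AQ\|+\|\dot AQ\|\le Kp$.
Hence $\|A_\lambda\|+\|\dot A_\lambda\|\le K/\tau$.
The function $\tilde\Delta=\Delta+\langle\psi,A_\lambda\psi\rangle$ therefore satisfies $\partial_\lambda\tilde\Delta\le K_0\tilde\Delta+C\varepsilon'+K/\tau$. It follows that
\begin{equation}
\Delta(\lambda)\le C\lambda_1e^{K_0\lambda_1}\varepsilon'+K/\tau\qquad(\lambda\le\lambda_1).
\end{equation}
This upper bound is as small as desired for $\alpha\le\alpha_0$ and $\tau\ge\tau_0$.

By Eq.~\eqref{eq:square}, $\av{\tilde a^\dagger\tilde a}$ is then also as small as desired in the evolving state.
As in Stein's method \cite{Stein}, we insert the solution $h$ from Lemma \ref{lem:ode}(ii) into Eq.~\eqref{eq:stein}.
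This gives $|\av\zeta-\int\zeta n_\lambda\,du|\lesssim2\|h\|_\infty\av{\tilde a^\dagger\tilde a}^{1/2}$, which proves Eq.~\eqref{eq:law}.

For the rest of the schedule we use energy monotonicity \cite{Callison}.
The derivative of $\langle E+\cN/\lambda\rangle_s$ with respect to $\lambda$ is $-\langle\cN\rangle_s/\lambda^2\le0$.
At $\lambda_1$ this expectation equals $p(\nu+\Delta)/\lambda_1\le2p/\lambda_1$, which proves Eq.~\eqref{eq:train}.\qed

\subsection{Proof of Corollary \ref{cor}}
The Gibbs student is a sample from the posterior distribution of the teacher.
Its mean overlap is therefore $[|\bar{\bm w}|^2]_{\mathcal D}/N$, where $\bar{\bm w}$ is the posterior mean.
This quantity is non-decreasing in $p$.

We use Theorem 2 of Ref.~\cite{Barbier}, specialised to the present model.
For almost every $\alpha$, the value of $|m|$ for the Gibbs student converges in probability to a number $m_*$.
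If $m_*<1$, it solves
\begin{equation}
m_*=\int Dz\tanh(\tilde m+\sqrt{\tilde m}z),\qquad\tilde m=\frac\alpha{\pi\sqrt{1-m_*}}\int Dz\,\frac{e^{-m_*z^2/2}}{H(\sqrt{m_*}z)}.
\label{eq:RS}
\end{equation}
Given the inputs, a label vector with $\mathcal Z$ solutions has probability $\mathcal Z/2^N$.
Hence $\mathcal Z\ge2^{N-p}/N$ with probability at least $1-1/N$.
At most $2^{N+1}e^{-2\alpha N}$ students have $|m|>2\sqrt\alpha$, so the Gibbs student has $|m|\le2\sqrt\alpha$ with high probability.
Equation \eqref{eq:RS} then gives $m_*=2\alpha/\pi+O(\alpha^2)$.
By monotonicity, $[|\bar{\bm w}|^2]_{\mathcal D}/N\le2\alpha/\pi+O(\alpha^2)+o(1)$ for every small $\alpha$.

For the Hebb vector $\bm h=\sqrt{2/(\pi N)}\sum_\mu\bm\xi_\mu$, direct calculation gives
\[
\frac{[\bar{\bm w}\cdot\bm h]_{\mathcal D}}N=\frac{[\bm w\cdot\bm h]_{\mathcal D}}N=\frac{2\alpha}\pi+o(1),\qquad
\frac{[|\bm h|^2]_{\mathcal D}}N=\frac{2\alpha}\pi+O(\alpha^2)+o(1).
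\]
Expanding the square shows that $0\le[|\bar{\bm w}-\bm h|^2]_{\mathcal D}/N\le C\alpha^2+o(1)$.
It also shows that the mean Gibbs overlap is $2\alpha/\pi+O(\alpha^2)+o(1)$.

The quantum state depends only on the dataset, so $[\langle m\rangle_s]_{\mathcal D}=[\langle\bm\sigma\rangle_s\cdot\bar{\bm w}]_{\mathcal D}/N$.
Equation \eqref{eq:Sbound} holds for every dataset and gives
$|\langle\bm\sigma\rangle_s|^2\le\sum_i(1-\langle\sigma_i^x\rangle_s^2)\le4\langle\cN\rangle_s\le Kp$.
Replacing $\bar{\bm w}$ by $\bm h$, we obtain
\begin{equation}
[\langle m\rangle_s]_{\mathcal D}=\alpha\sqrt{\frac2\pi}\Big[\frac1p\sum_\mu\langle u_\mu\rangle_s\Big]_{\mathcal D}+O(K\alpha^{3/2})+o(1).
\end{equation}
By the Cauchy--Schwarz inequality, the exceptional datasets of Theorem \ref{th:low} contribute $o(1)$.
Thus, at fixed $\Gamma$, the ratio $[\langle m\rangle_s]_{\mathcal D}/\alpha$ tends to $\sqrt{2/\pi}\int un_\lambda\,du$.
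Appendix \ref{app:B} shows that $n_\lambda\to2u^2G(u)\Theta(u)$ in $L^1((1+|u|)du)$ as $\lambda\to\infty$.
This density has mean $2\sqrt{2/\pi}$, which gives the limit $4/\pi$.

The statements about $\epsilon_g$ follow from $\epsilon_g=1/2-m/\pi+O(|m|^3)+o(1)$.
For the Gibbs student, the cubic term is $O(\alpha^{3/2})+o(1)$ on average.
For the annealed student, $z^4\le4(1-x)^2$ on the unit ball, so Eq.~\eqref{eq:Sbound} gives $\langle m^4\rangle_s\le K\alpha^2+o(1)$ and the same conclusion.

After the random flips, a margin $u$ has conditional mean $(1-2d)u$ and variance $4d(1-d)$.
By the Berry--Esseen theorem, it is negative with probability $H((1-2d)u/(2\sqrt{d(1-d)}))+o(1)$, uniformly in $u$.
Theorem \ref{th:low} gives the quantum profile, and $\int_0^\infty t^2H(t)dt=2/(3\sqrt{2\pi})$ gives its behaviour at small $d$.
The Gibbs student and the dataset have the same joint law as the teacher and the dataset.
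Its profile is therefore $\pi^{-1}\arccos(1-2d)+o(1)$.\qed

\section{\label{sec:6}Conclusion}
We proved that the linear QA schedule trains a binary perceptron on the error-counting cost to fixed accuracy in a time independent of its size.
At sufficiently high pattern ratio it learns the teacher, and at sufficiently low ratio it fits almost all of an arbitrary set of labels.
The mechanism is Eq.~\eqref{eq:key}.
As long as the transverse magnetisation is extensive, the rough part of the cost exerts only a weak force on the variables that the annealing has to move.

The low-ratio solution also explains the improvement found in Ref.~\cite{AOT}.
The margin density of a Gibbs student is largest at the decision boundary.
A wave function confined to correct classifications must vanish there, so its density vanishes quadratically.
This doubles the mean margin and, to leading order in $\alpha$, the overlap with the teacher.

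The constants in our bounds are not optimised, and the theorems do not address the intermediate ratios simulated in Refs.~\cite{BZ,AOT}.
We have not shown that QA finds an exact solution or the exact teacher.
The comparison in Corollary \ref{cor} is with zero-temperature Gibbs learning.
We prove no lower bound for SA and claim no advantage over classical algorithms that use the patterns directly, such as the Hebb rule.
Proposition \ref{prop} itself is not restricted to high or low $\alpha$, so it may be useful at intermediate ratios once the low-energy states there are understood.

\appendix
\section{DERIVATION OF THE DATASET BOUNDS\label{app:A}}
We prove Lemma \ref{lem:data}.
The vectors $\bm\xi_\mu$ are independent and uniform on the half of the cube where $\sum_i\xi_i>0$.
Their law is at most twice the uniform law, so they are sub-Gaussian with an absolute constant.
All union bounds below run over $e^{CN}$ choices: a student $\bm\sigma$, together with either a sign vector or a point $\bm v$ in a $1/4$-net of the unit sphere.
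We write $\mathbb E$ for the average over the patterns.

The bound on $\|\Xi\|$ is the standard one for the input matrix \cite{Vershynin}.
Hoeffding's inequality gives $|E-p\epsilon_g|\le C\sqrt{Np}$ for all $\bm\sigma$, and hence $|\pi E/p-\hat\theta|\le C\eta$.

Since $\mathbb P(\bm\xi\cdot\bm\sigma=\kappa)\le C/\sqrt N$, we have $\mathbb E\,\omega(u)^2\le C\delta$.
For a unit vector $\bm v$, convexity and the Cauchy--Schwarz inequality give
\begin{equation}
\mathbb E\,e^{\omega(u)(\bm\xi\cdot\bm v)^2/8}\le1+\mathbb E\,\omega(u)e^{(\bm\xi\cdot\bm v)^2/8}\le1+C\sqrt\delta .
\end{equation}
Markov's inequality and a union bound yield $\Lambda\le C(N+\sqrt\delta\,p)\le C\eta^2p$.

The vector in Eq.~\eqref{eq:D} is within $C\sqrt{Np}$ of its mean for all $\bm\sigma$, by sub-Gaussian concentration.
Because $h_0$ is even, the component of one summand's mean along a unit vector $\bm v$ is
$\mathbb E[h_0(\bm x\cdot\bm\sigma)\,\mathrm{sgn}(\sum_ix_i)\,\bm x\cdot\bm v]$.
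Choose $j$ with $|v_j|\le N^{-1/2}$ and flip $x_j$.
The product of the first two factors changes sign unless $|\bm x\cdot\bm\sigma|=1$ or $|\sum_ix_i|=1$.
These exceptions have probability $O(N^{-1/2})$, so the expectation is $O(N^{-1/4})$.
The mean of the sum is thus $o(N)$, which proves Eq.~\eqref{eq:D}.

For $\bm v\in\{\pm1\}^N$, Eq.~\eqref{eq:comm} gives $\sum_iv_i\partial_if(u)=f'(u)\,\bm\xi\cdot\bm v/\sqrt N+O(\delta^{-2})$.
This variable has sub-Gaussian norm at most $C\delta^{-2}$. Therefore, for all $\bm\sigma$,
\begin{equation}
\gamma\sum_i|\partial_i(F-\mathbb EF)|\le C\gamma\delta^{-2}\sqrt{Np}\le C\eta^2N .
\end{equation}
It remains to compute the mean.
Since $f-1/2$ is odd, $\mathbb Ef(u)=1/2+\mathbb E[\mathrm{sgn}(\sum_jx_j)f(\bm x\cdot\bm\sigma/\sqrt N)]$.
Let $\mathcal B$ be the event $\sum_{j\ne i}x_j=0$, and let $u'=\sum_{j\ne i}x_j\sigma_j/\sqrt N$.
The average of $x_i\,\mathrm{sgn}(\sum_jx_j)$ over $x_i$ is the indicator of $\mathcal B$. Hence
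\begin{equation}
\partial_i\mathbb Ef(u)=\frac{\mathbb P(\mathcal B)}{\sqrt N}\big(\mathbb E[f'(u')\mid\mathcal B]+o(1)\big).
\end{equation}
Here $\mathbb P(\mathcal B)\sim\sqrt{2/(\pi N)}$.
Given $\mathcal B$, the variable $u'$ is a centred and rescaled hypergeometric variable of variance $1-m^2+o(1)$.
Along every sequence on which $m$ converges, it converges in law to the corresponding Gaussian, which may be degenerate.
Since $f'(u)=-G(u/\delta)/\delta$, we obtain, uniformly in $i$ and $\bm\sigma$,
\begin{equation}
\gamma\,\partial_i\mathbb EF=-(1+\delta^2-m^2)^{-1/2}+o(1)=\partial_iV_0+o(1).
\end{equation}
This completes the proof.\qed

\section{DERIVATION OF THE SINGLE-PATTERN SOLUTION\label{app:B}}
We prove Lemma \ref{lem:ode}.
Equation \eqref{eq:one} is a bounded perturbation of the harmonic oscillator.
Its ground state is simple, positive, continuously differentiable in $u$ and analytic in $\lambda$.
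The trial function $\max(u,0)$, which is not an eigenfunction, gives $0\le\nu<1$.
Also $\dot\nu=\int\Theta n_\lambda\,du\in[0,1]$.

On each half-line, $\varphi_\lambda$ is a positive multiple of $e^{u^2/4}\mathrm D_{\nu'}(|u|)$.
Here $\mathrm D_{\nu'}$ is the parabolic cylinder function, with $\nu'=\nu$ for $u>0$ and $\nu'=\nu-\lambda$ for $u<0$.
We use the asymptotic formula $e^{u^2/4}\mathrm D_{\nu'}(u)=u^{\nu'}(1+O(u^{-2}))$, which holds for $|\arg u|\le\pi/4$ locally uniformly in complex $\nu'$ \cite{DLMF}.
Cauchy's estimates in $u$ and $\nu'$ give $g\in\mathcal C_0$ and $\dot n_\lambda/n_\lambda\in\mathcal C_{1/2}$; the latter function grows only logarithmically.
This proves (i).

Let $\zeta\in\mathcal C_r$ with $r\ge0$ and $\int\zeta n_\lambda\,du=0$.
The continuous function $h=n_\lambda^{-1}\int_{-\infty}^u\zeta n_\lambda$ solves $h'+Wh=\zeta$. For $u>0$,
\begin{equation}
h(u)=-\int_0^\infty\zeta(u+t)\exp\Big(2\int_u^{u+t}g\Big)e^{-ut-t^2/2}\,dt .
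\end{equation}
Each $u$ derivative of the integrand is bounded by $K(1+u)^re^{Kt-ut-t^2/2}$, whose integral is $O((1+u)^{r-1})$.
The case $u<0$ is the same. Hence $h\in\mathcal C_{r-1}$, which proves (ii).

For (iii), take $\zeta=-\dot n_\lambda/n_\lambda$ and let $q_*=-n_\lambda^{-1}\partial_\lambda\int_{-\infty}^un_\lambda$ be the corresponding solution.
It belongs to $\mathcal C_{-1/2}$ and is continuously differentiable in both variables.
We have $\zeta'=-2\dot g$ and $q_*''=\zeta'-W'q_*-Wq_*'$.
By Eq.~\eqref{eq:riccati}, $W'+W^2/2=2(\lambda\Theta-\nu)-1+u^2/2$.
This shows that $q_*''+2\lambda\Theta q_*$ is continuous and that $W''+WW'=u$ for $u\ne0$.
Substituting $\zeta=q_*'+Wq_*$ gives
\begin{equation}
\zeta''+W\zeta'=uq_*+q_*'''+W^2q_*'+2(Wq_*')'.
\end{equation}
Differentiating Eq.~\eqref{eq:riccati} in $\lambda$ gives $\dot g'+W\dot g=\Theta-\dot\nu$, and Eq.~\eqref{eq:qstar} follows.\qed

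Finally, we identify the limit $\lambda\to\infty$.
We have $\int(\varphi_\lambda'^2+\lambda\Theta\varphi_\lambda^2)Du\le1$ and $\int u^2\varphi_\lambda^2Du\le4\int\varphi_\lambda'^2Du+2\le6$.
The Gaussian Sobolev space embeds compactly in $L^2(Du)$.
Every limit point of $\varphi_\lambda$ is therefore normalised and non-negative, vanishes for $u<0$, and has Dirichlet energy at most one.
Its odd extension attains equality in the Gaussian Poincar\'e inequality, so the limit is $\sqrt2\max(u,0)$.
Together with the second-moment bound, this gives $n_\lambda\to2u^2G(u)\Theta(u)$ in $L^1((1+|u|)du)$.

\end{document}
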